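# RANDOM SAMPLING FOR NON-LOCAL MEANS: IMAGE-INDEPENDENT CONCENTRATION UNDER GAUSSIAN WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-local means can be accelerated by computing only $k$ random columns of its $n\times n$ weight matrix and normalizing each of them. We show that the concentration bound originally stated for this algorithm is false in general, and we replace it with one that depends on neither the image nor the bandwidth. Suppose that the pixels lie in $[0,1]$, the weights are Gaussian on patches of $q$ pixels, and $k\ge n^\gamma$. Then, for $Ck^{-1/\max\{q,5\}}\le\varepsilon\le1$, the root mean squared sampling error exceeds $\varepsilon$ with probability at most $\exp\{-ck\varepsilon^3/\log^{(q-1)/4}(e/\varepsilon)\}$. The constants depend only on $q$ and $\gamma$. Without column normalization the exponent is $ck\varepsilon^2$. For small $\varepsilon$, large images and $k\le n/2$, both exponents are optimal up to constants, including the logarithm. For $q\ge5$ and small sampling ratios, the restriction on $\varepsilon$ is also optimal up to a constant.

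***Index Terms*—** Non-local means, random sampling, concentration inequalities, column normalization

## 1. INTRODUCTION

Non-local means (NLM) [1] denoises an image by averaging pixels whose surrounding patches look alike. Let $\boldsymbol g\in[0,1]^n$ be the noisy image, and let $\boldsymbol p_j\in[0,1]^q$ be the patch whose center entry is $g_j$. The weights are

$$w_{ij}=e^{-r_{ij}^2/h^2},\qquad r_{ij}=\|\boldsymbol p_i-\boldsymbol p_j\|, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $h>0$ is the bandwidth.

Computing all the weights takes $\mathcal O(qn^2)$ operations. Chan, Zickler and Lu [2] reduce this to $\mathcal O(qnk)$ by using $k$ random columns, each rescaled to have unit sum. Let $\boldsymbol f^{(k)}$ be the output, and put $\boldsymbol f^*=\boldsymbol f^{(n)}$. Their main theorem asserts that, for every pixel $i$ and $0<\varepsilon<1$,

$$\Pr\big[|f_i^{(k)}-f_i^*|\ge\varepsilon\big]\le\exp\Big\{-\frac{n\varepsilon^2}{2v_i}\,\frac{\xi_k}{1-\xi_k}\Big\},\qquad \xi_k=\frac{k-1}{n}, \tag{2}$$

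where $v_i$ is a variance recalled in Section 2.

This bound was stated without proof, and Example 1 below shows that it can fail. The valid pixelwise bounds obtained later depend on the row sums of the weight matrix, and can be vacuous when $h$ is small. They leave open whether a large image is by itself enough for sampling to work.

In this paper we show that it is, provided that the error is measured over the whole image, as it is in the peak signal-to-noise ratio. We also determine the worst-case exponential rate up to constants.

### 1.1. Related Work

The closest result is in the journal sequel [3] to [2]. It proves a Bernstein-type bound for one pixel, under independent sampling and without column normalization. For uniform sampling, the simplified exponent [3, Prop. 1] is of order $kd_i\varepsilon^2$, where $d_i$ is the average weight in row $i$. This average can be as small as $1/n$. Scalar inequalities for sampling without replacement [4, 5], applied row by row, likewise depend on the weights. Recent sampling bounds for softmax attention [6, 7] treat the same kind of ratio. Their sample sizes are exponential in the range of the log-weights, which here grows like $1/h^2$.

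In kernel regression, Devroye and Krzyżak [8] proved an exponential bound on the integrated absolute error. It requires $h\to0$ and $kh^q\to\infty$, holds beyond a distribution-dependent sample size, and does not cover column normalization. That normalization also appears in diffusion maps [9], where error analyses such as [10] assume a regular positive density. Our main bound assumes nothing about the distribution of the patches or about $h$.

We borrow several tools. The probabilistic ones are Hoeffding's comparison theorem [11, 12] and the entropy method [13]. Lemma 1 is a version of the covering arguments of [8, 14], and $k^{-1/q}$ is the familiar nearest-neighbor scale [14]. Bounding the displacement of a Gaussian average by a log-density, as in Lemma 2, is an idea from empirical Bayes estimation [15].

### 1.2. Outline and Main Contributions

Section 2 describes the algorithm and gives the counterexample to (2). Section 3 contains our two main contributions.

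1. *Concentration for every image and bandwidth.* For the weights (1) and $k\ge n^\gamma$, Theorem 1 bounds the tail of the root mean squared error above the level $Ck^{-1/\max\{q,5\}}$. It builds on Theorem 3, a valid replacement for (2) that applies to arbitrary positive weights and any weighted set of pixels.

2. *Matching lower bounds.* Theorem 2 constructs large images that attain the exponents of Theorem 1 for small $\varepsilon$ and $k\le n/2$. It also shows that the threshold is attained when $q\ge5$ and $k/n$ is small.

Section 4 explains the effect of column normalization and the scope of the results. Section 5 concludes, and Section 6 contains the proofs.

## 2. THE SAMPLING ALGORITHM

Let $S$ be a uniformly random $k$-element subset of $\{1,\dots,n\}$. We write

$$\langle x_j\rangle_j=\frac1n\sum_{j=1}^nx_j,\qquad \langle x_j\rangle_S=\frac1k\sum_{j\in S}x_j,\qquad d_j=\langle w_{ij}\rangle_i,$$

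and use $\langle\cdot\rangle_{i,j}$ for the average over both indices. Note that $1/n\le d_j\le1$. The sampled filter is

$$f_i^{(k)}=\frac{\langle K_{ij}g_j\rangle_S}{\langle K_{ij}\rangle_S}. \tag{3}$$

The *normalized scheme*, which is Algorithm 1 of [2], has $K_{ij}=w_{ij}/d_j$. The *plain scheme* has $K_{ij}=w_{ij}/d_i$. In the plain scheme the factor $1/d_i$ cancels in (3), and $\boldsymbol f^*$ is classical NLM.

The pixelwise error and the root mean squared error are

$$\Delta_i=f_i^{(k)}-f_i^*,\qquad \mathcal E=\langle\Delta_i^2\rangle_i^{1/2}.$$

Both have absolute value at most one. Finally, let

$$s_i=\langle K_{ij}\rangle_j,\qquad P_{ij}=K_{ij}/s_i,\qquad v_i=\langle P_{ij}^2(g_j-f_i^*)^2\rangle_j,\qquad \chi_i=\langle P_{ij}^2\rangle_j .$$

In the plain scheme $s_i=1$. In the normalized scheme $v_i$ is the quantity written $\sigma_i^2/\mu_{Bi}^2$ in [2].

**Example 1.** Let $g_1=1$, let all other pixels be $0$, and fix $2\le k<n$. As $h\to0$, we have $P_{ij}\to0$ unless $\boldsymbol p_j=\boldsymbol p_i$, in which case $g_j=g_i$. Since $P_{ij}\le n$, it follows that $f_i^*\to g_i$ and $v_i\to0$ for all $i$. The right side of (2) therefore tends to zero. However, $f_1^{(k)}=0$ whenever $1\notin S$, so for all small $h$,

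$$\Pr[|\Delta_1|\ge1/2]\ge1-k/n.$$

Thus (2) fails, as does the mean squared error bound [2, Cor. 1], and changing their constants does not repair them. The example also shows that an image-independent guarantee must tolerate a few inaccurate pixels.

## 3. CONCENTRATION ANALYSIS

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $q$ and, where it is in use, on $\gamma$. Define $\nu=\max\{q,5\}$ and

$$I(\varepsilon)=\begin{cases}\varepsilon^3\big/\log^{(q-1)/4}(e/\varepsilon)&\text{for the normalized scheme,}\\[2pt] \varepsilon^2&\text{for the plain scheme.}\end{cases}$$

**Theorem 1.** *Let $0<\gamma\le1$ and $n^\gamma\le k\le n$. For either scheme with the weights (1), every image $\boldsymbol g\in[0,1]^n$, every $h>0$, and every $\varepsilon$ with $Ck^{-1/\nu}\le\varepsilon\le1$,*

$$\Pr[\mathcal E\ge\varepsilon]\le\exp\{-c\,k\,I(\varepsilon)\}. \tag{4}$$

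**Remark 1.** The right side of (4) involves no statistic of the image or of the weights. At any fixed sampling ratio and fixed $\varepsilon$, it decays exponentially in $n$, however the image and the bandwidth vary with $n$.

The same analysis controls the mean squared error and the number of inaccurate pixels. For the latter we recover the $\varepsilon^2$ dependence of (2).

**Corollary 1.** *For either scheme with the weights (1), $k\ge n^\gamma$, and every image and bandwidth, $\mathbb E[\mathcal E^2]\le Ck^{-2/\nu}$. Moreover, if $\alpha,\varepsilon\in(0,1]$ and $\alpha\varepsilon^2\ge Ck^{-2/\nu}$, then*

$$\Pr\big[\#\{i:|\Delta_i|\ge\varepsilon\}\ge\alpha n\big]\le\exp\Big\{-\frac{c\,k\,\varepsilon^2\alpha^{3/2}}{\log^{(q-1)/4}(e/\alpha)}\Big\}.$$

The following lower bounds hold for actual images, with overlapping patches.

**Theorem 2.** *Consider square images with periodic boundary, a fixed rectangular patch window of $q$ pixels, and either scheme with the weights (1).*

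*(a) For every $0<\varepsilon\le c$ there are a bandwidth and, for every sufficiently large side length, an image such that*

$$\Pr[\mathcal E\ge\varepsilon]\ge\exp\{-C\,k\,I(\varepsilon)\}\qquad\text{for all }1\le k\le n/2 .$$

*(b) For every sufficiently large side length and every $1\le k\le cn$, there are an image and a bandwidth such that $\Pr[\mathcal E\ge ck^{-1/q}]\ge1/2$.*

In particular, fix a small $\varepsilon$ and a sampling ratio in $(0,1/2]$. Then, for all large square images,

$$c\,I(\varepsilon)\le-\frac1k\log\,\sup_{\boldsymbol g,\,h}\Pr[\mathcal E\ge\varepsilon]\le C\,I(\varepsilon).$$

The probabilistic part of Theorem 1 needs no geometry and has explicit constants.

**Theorem 3.** *Let $(K_{ij})$ in (3) be any matrix with positive entries, and let $\boldsymbol g\in[0,1]^n$ and $1\le k\le n$. Given $\pi_1,\dots,\pi_n\ge0$ and $0<L\le1$, put*

$$\kappa=\max_j\sum_i\pi_iP_{ij},\qquad \beta_i=\min\Big\{L^2,\ \frac{12v_i}{k}+3L^2e^{-k/(8\chi_i)}\Big\}.$$

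*For every $t>0$, with probability at least $1-e^{-t}$,*

$$\Big(\sum_i\pi_i\min\{\Delta_i^2,L^2\}\Big)^{1/2}\le\Big(\sum_i\pi_i\beta_i\Big)^{1/2}+14\sqrt{\frac{\kappa t}{k}} . \tag{5}$$

**Remark 2.** With $L=1$ and $\pi$ concentrated on one pixel, (5) is a corrected form of (2). For the plain scheme it gives $|\Delta_i|\le(6+14\sqrt t)/\sqrt{kd_i}$, which matches the order of [3, Prop. 1]. The gain comes when $\pi$ is spread out, because $\kappa$ is then a column average and not a single entry.

## 4. DISCUSSIONS

### 4.1. The Price of Column Normalization

Take $\pi_i=1/n$ in Theorem 3. For the plain scheme, Lemma 1 below gives $\kappa\le C$. For the doubly stochastic limit of the Sinkhorn–Knopp iteration [16], $\kappa=1$. The normalized scheme stops that iteration after two steps, and its last step divides by row averages $s_i$ that may be small. A rare group of columns can then control a much larger group of rows. The key geometric fact is that few rows have small $s_i$.

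**Proposition 1.** *For the normalized scheme with the weights (1), every image, every $h>0$ and every $0<\tau\le1$,*

$$\frac1n\#\{i:s_i\le\tau\}\le C\tau^2\log^{(q-1)/2}(e/\tau).$$

To prove Theorem 1 we discard a fraction of order $\varepsilon^2$ of the rows. Proposition 1 then allows $\tau$ of order $\varepsilon/\log^{(q-1)/4}(e/\varepsilon)$. On the remaining rows $\kappa\le1/\tau$, which gives the exponent $k\varepsilon^2\tau$. By Theorem 2 this loss is real. Column normalization was observed in [2] to improve denoising, but it makes the worst-case sampling error heavier-tailed.

### 4.2. Scope of the Bounds

For large patches the threshold $k^{-1/q}$ decreases slowly, and our constants grow quickly with $q$. Theorem 2(b) shows that the slow decrease cannot be avoided over all images. It improves for patch sets of lower dimension. The proof uses $\nu$ only through $\nu\ge5$ and the covering count (9). If an image satisfies (9) for some $\nu\in[5,q]$, then Theorem 1 and Corollary 1 hold for it with that $\nu$.

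The upper bounds also cover weighted $\ell^2$ norms whose largest weight is on the center pixel, by rescaling $h$ and the other coordinates. We do not retain the factor $1/(1-\xi_k)$ of (2), which is at most $2$ when $k\le n/2$.

## 5. CONCLUSION

For Gaussian weights and $k\ge n^\gamma$, the root mean squared error of column-sampled NLM has an exponential tail above the level $Ck^{-1/\nu}$, uniformly over images and bandwidths. For small $\varepsilon$, large images and $k\le n/2$, the worst-case exponent is of order $k\varepsilon^3/\log^{(q-1)/4}(e/\varepsilon)$ with column normalization and $k\varepsilon^2$ without it. We have not determined the optimal threshold for $q<5$ or the best dependence of the constants on $q$.

## 6. PROOFS

We use two published results. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

*Comparison* ([11, Thm. 4]; see [12] for vectors). Let $x_1,\dots,x_n$ be vectors and let $\phi$ be a continuous convex function. Then $\mathbb E\,\phi(\langle x_j\rangle_S)$ is at most the corresponding expectation for $k$ independent uniform indices.

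*Entropy bound* ([13, Thm. 5]). Let $\Phi\ge0$ be a bounded function of $k$ independent variables. Let $\Phi^{(l)}$ be its value when the $l$th variable is replaced by an independent copy, and let $\mathbb E'$ average over the copies. If $\sum_l\mathbb E'(\Phi-\Phi^{(l)})_+^2\le b\Phi$, then

$$\log\mathbb Ee^{\lambda\Phi}\le\frac{\lambda\,\mathbb E\Phi}{1-b\lambda}\qquad(0<\lambda<1/b). \tag{6}$$

We also need two Chernoff bounds, valid with or without replacement by the comparison theorem. If $0\le x_j\le B$ and $\bar x=\langle x_j\rangle_j>0$, then

$$\Pr\big[\langle x_j\rangle_S\le\bar x/2\big]\le\exp\Big\{-\frac{k\bar x^2}{8\langle x_j^2\rangle_j}\Big\},\qquad \Pr\big[\langle x_j\rangle_S>2\bar x+Bt/k\big]\le e^{-t}. \tag{7}$$

They follow from $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and from $e^u\le1+2u$ for $0\le u\le1$, respectively.

### 6.1. Proof of Theorem 3

We dominate the error by a convex function of sample averages and then apply (6). Assume $\kappa>0$, since otherwise $\pi=0$.

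*A convex majorant.* For $\sigma\in\{+,-,0\}$ define

$$a_{ij}^\pm=P_{ij}(g_j-f_i^*)_\pm,\qquad a_{ij}^0=P_{ij},\qquad A_i^\sigma=\langle a_{ij}^\sigma\rangle_S,\qquad y_i^\sigma=\langle a^\sigma_{ij}\rangle_j .$$

Then $y_i^+=y_i^-\le1/2$, $y_i^0=1$, and $\Delta_iA_i^0=A_i^+-A_i^-$. With $z_i=\min\{|\Delta_i|,L\}$,

$$z_i=2z_iA_i^0+z_i(1-2A_i^0)\le2|A_i^+-y_i^+|+2|A_i^--y_i^-|+L(1-2A_i^0)_+ .$$

Since $z_i\le1$, each of the first two terms on the right may be capped at $1$. Let $H(u)=u^2$ for $|u|\le1$ and $H(u)=2|u|-1$ otherwise. Set

$$\psi_i^\pm(x)=H\big(2(x-y_i^\pm)\big),\qquad\psi_i^0(x)=L^2(1-2x)_+^2,\qquad\Phi=\sum_{i,\sigma}\pi_i\psi_i^\sigma(A_i^\sigma).$$

Then $\sum_i\pi_iz_i^2\le3\Phi$. Each $\psi_i^\sigma$ is convex and differentiable, and

$$(\psi_i^\sigma)'(x)^2\max\{x,y_i^\sigma\}\le16\,\psi_i^\sigma(x)\qquad(x\ge0). \tag{8}$$

Indeed, for $\sigma=\pm$ and $u=2(x-y_i^\sigma)$, the left side is at most $8\min\{u^2,1\}(1+|u|)\le16H(u)$. For $\sigma=0$ it equals $16L^2\psi_i^0(x)$.

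*Independent indices.* Suppose first that the averages $A_i^\sigma$ are formed from independent uniform indices $j_1,\dots,j_k$. From $H(u)\le u^2$ and (7),

$$\mathbb E\Phi\le\bar\Phi:=\sum_i\pi_i\big(4v_i/k+L^2e^{-k/(8\chi_i)}\big).$$

Put $u_i^\sigma=(\psi_i^\sigma)'(A_i^\sigma)$. If $j_l$ is replaced by $j'$, convexity gives

$$\Phi-\Phi^{(l)}\le\frac1k\sum_{i,\sigma}\pi_i\big[(u_i^\sigma)_+\,a^\sigma_{ij_l}+(u_i^\sigma)_-\,a^\sigma_{ij'}\big].$$

For every $j$ we have $\sum_{i,\sigma}\pi_ia_{ij}^\sigma\le2\kappa$. The Cauchy–Schwarz inequality and (8) therefore yield

$$\sum_l\mathbb E'(\Phi-\Phi^{(l)})_+^2\le\frac{4\kappa}{k}\sum_{i,\sigma}\pi_i\big[(u_i^\sigma)_+^2A_i^\sigma+(u_i^\sigma)_-^2\,y_i^\sigma\big]\le b\Phi,\qquad b=\frac{64\kappa}{k}.$$

By (6), $\log\mathbb Ee^{\lambda\Phi}\le\lambda\bar\Phi/(1-b\lambda)$.

*Sampling without replacement.* The function $e^{\lambda\Phi}$ is convex in the sample averages, so the last bound also holds for $S$. By Markov's inequality, with probability at least $1-e^{-t}$,

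$$\Phi\le\min_{0<\lambda<1/b}\Big\{\frac{\bar\Phi}{1-b\lambda}+\frac t\lambda\Big\}=\big(\sqrt{\bar\Phi}+\sqrt{bt}\big)^2 .$$

Apply this with $\pi$ restricted to the rows where $\beta_i<L^2$. Every other row satisfies $z_i^2\le\beta_i$ deterministically. The triangle inequality in $\mathbb R^2$ and $\sqrt{192}<14$ now give (5). ∎

### 6.2. Covering Estimates

A *cell* of side $\ell$ is a cube $\ell(z+[0,1)^q)$ with $z\in\mathbb Z^q$. Its *mass* $m(Q)$ is the fraction of pixels whose patches lie in $Q$. The number $N(\ell)$ of cells of positive mass equals $1$ for $\ell>1$, and

$$N(\ell)\le(2/\ell)^\nu\qquad(0<\ell\le1). \tag{9}$$

By comparing volumes, at most $C(1+r)^{q-1}$ cells meet any shell $\{y:r\ell\le\|y-x\|\le(r+1)\ell\}$ with $r\ge0$. Hence, for every $x$,

$$\sum_Q\exp\{-\operatorname{dist}(x,Q)^2/(2\ell^2)\}\le C. \tag{10}$$

**Lemma 1.** *For both schemes:*

*(a) $K_{ij}\le nw_{ij}$, $\ \max_j\langle K_{ij}\rangle_i\le C$, and $\langle K_{ij}w_{ij}^{-1/2}\rangle_{i,j}\le C$.*

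*(b) If $h\le1$, then $\rho_i:=\langle K_{ij}^2/w_{ij}\rangle_j$ satisfies $\langle\rho_i\rangle_i\le Ch^{-\nu}$.*

*(c) Let $d(Q)=\max\{d_j:\boldsymbol p_j\in Q\}$. If $\ell\ge h$, then $\sum_Qd(Q)\le C$, the sum being over cells of side $\ell$ and positive mass.*

*Proof.* If $\boldsymbol p_j$ lies in a cell $Q$ of side $h$, then $d_j\ge e^{-q}m(Q)$. Summing over cells and using (10),

$$\max_i\,\langle w_{ij}^{1/2}/d_j\rangle_j\le C,\qquad\langle1/d_j\rangle_j\le e^qN(h).$$

Part (a) follows from the first bound, the symmetry of $w$, the identity $\langle w_{ij}/d_j\rangle_i=1$, and $d_j\ge1/n$. Part (b) follows from the second bound, since $\langle\rho_i\rangle_i=\langle1/d_j\rangle_j$ in both schemes. For (c), sum the inequality $d(Q)\le\langle\exp\{-\operatorname{dist}(\boldsymbol p_i,Q)^2/\ell^2\}\rangle_i$ over $Q$ and use (10). ∎

### 6.3. Proof of Proposition 1

We may assume $\tau=e^{-R^2}$ with $R\ge1$. Boundedness of the patches is not used here, so we rescale to $h=1$ and use unit cells, with centers $z_Q$. Let $B=\{i:s_i\le\tau\}$.

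*Reduction to one pixel per cell.* In each cell that contains patches of $B$, choose such a pixel $i\in B$ with the largest $d_i$. Let $B'$ be the set of chosen pixels. If the cell of $i\in B'$ contains $bn$ patches of $B$, then $\tau\ge s_i\ge e^{-q}b/d_i$. Therefore

$$|B|/n\le e^q\tau\sum_{i\in B'}d_i. \tag{11}$$

*Peaks.* Define $M(x)=\max_Qm(Q)e^{-\|x-z_Q\|}$, so that $M(x)\le e^{\|x-y\|}M(y)$. Call $Q$ a *peak* if $M(z_Q)=m(Q)$. A cell $Q$ that attains the maximum at some point $x$ is a peak, because

$$m(Q)\le M(z_Q)\le e^{\|x-z_Q\|}M(x)=m(Q).$$

Also,

$$d_j\le M(\boldsymbol p_j)\sum_Qe^{\|\boldsymbol p_j-z_Q\|-\operatorname{dist}(\boldsymbol p_j,Q)^2}\le CM(\boldsymbol p_j). \tag{12}$$

If $Q$ is a peak, (12) gives $d_j\le Cm(Q)$ for all $\boldsymbol p_j\in Q$. Hence $s_i\ge c\exp\{-(\|\boldsymbol p_i-z_Q\|+\sqrt q)^2\}$ for every $i$. It follows that, for a constant $C_1$,

$$\|\boldsymbol p_i-z_Q\|\ge R-C_1\qquad\text{for all }i\in B\text{ and all peaks }Q. \tag{13}$$

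*Bounding $d_i$.* Put $\varphi(r)=e^{-(r-R)_+}\mathbf 1\{r\ge R-C_1\}$, and fix $i\in B$. If $r_{ij}>R$, then $w_{ij}=\tau e^{-(r_{ij}^2-R^2)}\le\tau\varphi(r_{ij})$.

Among the indices with $r_{ij}\le R$, let $j^*$ maximize $d_j$, and let $Q$ be a peak attaining $M(\boldsymbol p_{j^*})$. Since $w_{ij}=K_{ij}d_j$,

$$\langle w_{ij}\mathbf 1\{r_{ij}\le R\}\rangle_j\le\tau d_{j^*}\le C\tau\,m(Q)e^{-\|\boldsymbol p_{j^*}-z_Q\|}\le C\tau\,m(Q)\varphi(\|\boldsymbol p_i-z_Q\|).$$

Here we used (12), then the triangle inequality and (13). Combining the two ranges,

$$d_i\le\tau\langle\varphi(r_{ij})\rangle_j+C\tau\sum_Qm(Q)\varphi(\|\boldsymbol p_i-z_Q\|).$$

The set $B'$ has at most one patch in each cell. The shell count thus gives $\sum_{i\in B'}\varphi(\|\boldsymbol p_i-x\|)\le CR^{q-1}$ for every $x$. Since $\sum_Qm(Q)=1$, we obtain $\sum_{i\in B'}d_i\le C\tau R^{q-1}$, and (11) completes the proof. ∎

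### 6.4. Proofs of Theorem 1 and Corollary 1

Assume $k\ge n^\gamma$, and set

$$\delta=k^{-1/\nu},\qquad\theta=\frac{2\gamma}{\nu},\qquad C_2=\frac{q+3}{\theta},\qquad L^2=\min\Big\{1,\ 4C_2h^2\log\Big(e+\frac{h^2}{\delta^2}\Big)\Big\}.$$

Then $\theta\le1/2$ and $n^\theta\le\delta^{-2}$. Write $u_i=f_i^{(k)}-g_i$ and $u_i^*=f_i^*-g_i$. The next lemma controls the part of the error above $L$, and Theorem 3 will control the rest.

**Lemma 2.** *We have $\langle((u_i^*)^2-L^2)_+\rangle_i\le C\delta^2$. For every $t>0$, with probability at least $1-2e^{-t}$,*

$$\langle(\Delta_i^2-L^2)_+\rangle_i\le C(\delta^2+t/k).$$

*Proof.* Both claims are trivial if $L=1$, so assume $L<1$.

*Step 1: the scale at which a pixel is well sampled.* Let $\mathcal L=\{h,2h,4h,\dots\}$. Call a cell $Q$ *thin* if it contains fewer than $km(Q)/2$ sampled patches. No cell of side greater than $1$ is thin. Let $\ell_i$ be the smallest $\ell\in\mathcal L$ for which the cell $Q_\ell(i)$ containing $\boldsymbol p_i$ is not thin.

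Fix $\ell\in\mathcal L$ with $\ell\le1$, and put $N_\ell=(2/\ell)^\nu$. By (7), a given union of cells of total mass $x$ consists of thin cells with probability at most $e^{-kx/8}$. There are at most $2^{N_\ell}$ unions of cells of positive mass. So, outside an event of probability $e^{-t-N_\ell}$, the thin cells of side $\ell$ have total mass at most $8(t+2N_\ell)/k$. These probabilities sum over $\ell$ to at most $e^{-t}$.

If $\ell_i>h$, then $\boldsymbol p_i$ lies in a thin cell of side $\ell_i/2$. Hence, with probability at least $1-e^{-t}$,

$$\langle\ell_i^2-h^2\rangle_i\le C\sum_{\ell\in\mathcal L,\ \ell\le1}\ell^2\Big(\frac tk+\min\{1,(\delta/\ell)^\nu\}\Big)\le C\Big(\delta^2+\frac tk\Big). \tag{14}$$

*Step 2: an exponential moment.* Let $Z_i=\langle K_{ij}w_{ij}^{-\theta}\rangle_S$. We have $K_{ij}w_{ij}^{-\theta}\le n^\theta(K_{ij}+1)$. This is immediate if $w_{ij}\ge1/n$, and otherwise follows from $K_{ij}\le nw_{ij}$. By Lemma 1(a), the numbers $\langle K_{ij}w_{ij}^{-\theta}\rangle_i$ are thus at most $C\delta^{-2}$, and their average over $j$ is at most $C$. By (7), with probability at least $1-e^{-t}$,

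$$\delta^2\langle Z_i\rangle_i\le C(\delta^2+t/k). \tag{15}$$

*Step 3: a deterministic bound.* We have $|g_j-g_i|\le r_{ij}$. Jensen's inequality for the weights proportional to $K_{ij}$, $j\in S$, gives

$$u_i^2\le\frac{\langle K_{ij}r_{ij}^2\rangle_S}{\langle K_{ij}\rangle_S}\le\frac{h^2}{\theta}\log\frac{Z_i}{\langle K_{ij}\rangle_S}.$$

Define

$$T_i=\sum_{\ell\in\mathcal L}e^{-\ell^2/h^2}\frac{d(Q_\ell(i))}{m(Q_\ell(i))}.$$

Lemma 1(c) shows that $\langle T_i\rangle_i\le C$. The cell $Q=Q_{\ell_i}(i)$ is not thin, so in both schemes

$$\langle K_{ij}\rangle_S\ge\frac{m(Q)}{2d(Q)}e^{-q\ell_i^2/h^2}\ge\frac{e^{-(q+1)\ell_i^2/h^2}}{2T_i}.$$

Put $G_i=e+Z_i+T_i$. Since $2Z_iT_i\le G_i^2$ and $\log G_i\ge1$,

$$u_i^2\le C(\ell_i^2-h^2)+C_2h^2\log G_i .$$

Apply $\log G_i-\log y\le G_i/y$ with $y=e+h^2/\delta^2$ to obtain

$$(u_i^2-L^2/4)_+\le C(\ell_i^2-h^2)+C_2\delta^2G_i. \tag{16}$$

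Step 3 also applies with $S$ replaced by all the pixels and $\delta$ unchanged. In that case $\ell_i=h$ and $\langle Z_i\rangle_i\le C$, so $\langle((u_i^*)^2-L^2/4)_+\rangle_i\le C\delta^2$. This proves the first claim. The second follows from this bound, (14)–(16), and

$$(\Delta_i^2-L^2)_+\le2(u_i^2-L^2/4)_++2((u_i^*)^2-L^2/4)_+ .\qquad∎$$

**Lemma 3.** *With this choice of $L$, the numbers $\beta_i$ of Theorem 3 satisfy $\langle\beta_i\rangle_i\le C\delta^2$.*

*Proof.* If $h\le\delta$, then $\beta_i\le L^2\le C\delta^2$. In the other cases we also use $e^{-k/(8\chi_i)}\le8\chi_i/k$. If $h>1$, then $P_{ij}\le e^{2q}$, and so $\beta_i\le C/k\le C\delta^2$.

Now let $\delta<h\le1$, which implies $L\ge h$. From $w_{ij}\le1$ and $r_{ij}^2\le h^2/w_{ij}$ we get

$$\chi_i\le\rho_i/s_i^2,\qquad v_i\le2\big(h^2+(u_i^*)^2\big)\rho_i/s_i^2 .$$

Consequently,

$$\beta_i\le C\big(L^2+(u_i^*)^2\big)\min\Big\{1,\frac{\rho_i}{ks_i^2}\Big\}\le CL^2\min\Big\{1,\frac{\rho_i}{ks_i^2}\Big\}+C\big((u_i^*)^2-L^2\big)_+ .$$

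The last term has average at most $C\delta^2$ by Lemma 2.

Put $x=h/\delta>1$. Lemma 1(b) gives $\langle\rho_i\rangle_i/k\le Cx^{-5}$. Bound the number of rows with $s_i\le x^{-5/4}$ by Proposition 1; in the plain scheme there are none. On the other rows $s_i^{-2}\le x^{5/2}$. Thus

$$\Big\langle\min\Big\{1,\frac{\rho_i}{ks_i^2}\Big\}\Big\rangle_i\le Cx^{-5/2}\log^{(q-1)/2}(ex).$$

Finally, $L^2\le C\delta^2x^2\log(ex)$, and $x^{-1/2}\log^{(q+1)/2}(ex)$ is bounded for $x\ge1$. ∎

*Proof of Theorem 1.* For $0<\tau<1$, apply Theorem 3 with $\pi_i=\mathbf 1\{s_i>\tau\}/n$. Lemma 1(a) gives $\kappa\le C/\tau$. Together with Lemmas 2 and 3, this shows that with probability at least $1-3e^{-t}$,

$$\frac1n\sum_{i:\,s_i>\tau}\Delta_i^2\le C_3\Big(\delta^2+\frac{t}{k\tau}\Big). \tag{17}$$

For $0<\alpha\le1$, let $\tau(\alpha)=c_1\sqrt\alpha\,\log^{-(q-1)/4}(e/\alpha)$. If $c_1$ is a sufficiently small constant, Proposition 1 shows that at most $\alpha n$ rows have $s_i\le\tau(\alpha)$.

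Choose $\tau=\tau(\varepsilon^2/4)$ for the normalized scheme and $\tau=1/2$ for the plain scheme. The rows omitted from (17) contribute at most $\varepsilon^2/4$ to $\mathcal E^2$. Take $t=k\tau\varepsilon^2/(4C_3)$. If $\varepsilon^2\ge4C_3\delta^2$, then (17) implies $\mathcal E^2\le3\varepsilon^2/4$.

Moreover, $t\ge ckI(\varepsilon)\ge c'(\varepsilon/\delta)^\nu$ for a constant $c'>0$. So if $\varepsilon\ge C\delta$ with $C$ large enough, then $3e^{-t}\le e^{-t/2}$, which proves (4). ∎

*Proof of Corollary 1.* Let $\varepsilon_0=C\delta$ be the threshold in Theorem 1. We may assume $\varepsilon_0\le1$. Since $kI(\varepsilon_0)\ge ck\delta^4\ge c/\delta$, we have $\mathbb E\mathcal E^2\le\varepsilon_0^2+e^{-c/\delta}\le C\delta^2$.

For the second claim, take $\tau=\tau(\alpha/2)$ and $t=k\tau\alpha\varepsilon^2/(8C_3)$ in (17). On the event in question, the left side of (17) is at least $\alpha\varepsilon^2/2$. The right side is at most $\alpha\varepsilon^2/4$ when $\alpha\varepsilon^2\ge8C_3\delta^2$. The factor $3$ is absorbed as before, because $t\ge ck(\alpha\varepsilon^2)^{\nu/2}$. ∎

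### 6.5. Proof of Theorem 2(a)

*From measures to images.* Let $\mu$ be a probability measure on $[0,1]^q$ that is invariant under permutations of the coordinates. Tile an $N\times N$ image with square blocks of side $\lfloor\sqrt N\rfloor$, and set the leftover pixels to zero. Independently for each block, draw a patch from $\mu$ and repeat it periodically across the block.

A window inside a block shows a fixed permutation of the drawn patch, so it has law $\mu$. The other windows form a vanishing fraction. Apply Hoeffding's inequality and the Borel–Cantelli lemma to a countable dense family of continuous test functions. Almost surely, the empirical patch distributions converge weakly to $\mu$. Fix one such sequence of images.

Write $x_\circ$ for the center coordinate of $x$. For fixed $h$, let

$$w(x,y)=e^{-\|x-y\|^2/h^2},\qquad d(y)=\int w(x,y)\,\mu(dx).$$

Let $F(x)$ be the mean of $y_\circ$ under the probability measure proportional to $w(x,y)\mu(dy)/d(y)$. For the plain scheme, omit the factor $1/d(y)$. Since $w$ is continuous and positive on a compact set, $\max_i|f_i^*-F(\boldsymbol p_i)|\to0$.

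Suppose that, for some level $u$, gap $\zeta>0$, and numbers $a'>0$ and $0<b\le1/8$,

$$\mu\{x_\circ\ge u\}\le b,\qquad\mu\{F>u+2\zeta\}\ge a'. \tag{18}$$

For large $n$, at most $2bn$ pixels have $g_j\ge u$, and at least $a'n/2$ pixels have $f_i^*>u+\zeta$. If $S$ misses the first set, then $f_i^{(k)}<u$ for all $i$. Hence, for $k\le n/2$,

$$\Pr[\mathcal E^2\ge a'\zeta^2/2]\ge(1-4b)^k\ge e^{-8bk}. \tag{19}$$

*The plain scheme.* Let $\mu$ give mass $b=128\varepsilon^2$ to the all-ones patch and the remaining mass to the zero patch. For small $h$ we have $F(\boldsymbol 1)>3/4$. So (18) holds with $u=1/2$, $\zeta=1/8$ and $a'=b$, and (19) is the desired bound.

*The normalized scheme.* Let $o=(1/2,\dots,1/2)$. Let $\sigma_1$ and $\sigma_2$ be the uniform distributions on the spheres about $o$ of radii $1/3$ and $1/2$. For a constant $A\ge1$ and a large $R$, put

$$h=\frac1{3R},\qquad\eta=e^{-R^2},\qquad V=R^{q-1},\qquad a=\eta^2V,\qquad b=A\eta^3V .$$

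Let $\mu$ be $a\sigma_1+b\sigma_2$ plus an atom of mass $1-a-b$ at $o$. In units of $h$, the two radii are $R$ and $3R/2$.

Below, $\asymp$ denotes equality up to factors depending only on $q$, once $R$ is large in terms of $A$ and $q$. For unit vectors $\omega,\omega'$,

$$\|R_1\omega-R_2\omega'\|^2=(R_1-R_2)^2+R_1R_2\|\omega-\omega'\|^2. \tag{20}$$

So, for $x$ on one of the spheres, the average of $w(x,\cdot)$ is $\asymp1/V$ over that sphere and $\asymp\eta^{1/4}/V$ over the other. The function $d$ is radial. Its values at $o$, on the inner sphere and on the outer sphere are, respectively,

$$\asymp1,\qquad\asymp\eta+\eta^2+A\eta^{13/4}\asymp\eta,\qquad\asymp\eta^{9/4}+\eta^{9/4}+A\eta^3\asymp\eta^{9/4}.$$

Let $x$ lie on the inner sphere. The measure $w(x,y)\mu(dy)/d(y)$ gives the same three sets the masses

$$\asymp\eta,\qquad\asymp\eta^2/\eta=\eta,\qquad\asymp A\eta^{13/4}/\eta^{9/4}=A\eta .$$

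Fix $A=A(q)$ so large that the outer sphere carries at least $99\%$ of the total. By (20), the part on the outer sphere concentrates at $o+\frac32(x-o)$ as $R\to\infty$, uniformly in $x$. If $x_\circ>0.8$, that point has center coordinate above $0.95$. Thus, for large $R$, $F(x)\ge0.99\cdot0.94>0.93$.

The cap $\{x_\circ>0.8\}$ has positive $\sigma_1$-measure depending only on $q$. Within the support of $\mu$, only the outer sphere meets $\{x_\circ\ge0.85\}$. So (18) holds with $u=0.85$, $\zeta=0.04$ and $a'=ca$.

For small $\varepsilon$, choose a large $R$ with $a'\zeta^2/2=\varepsilon^2$. Then $R^2\asymp\log(e/\varepsilon)$, and

$$b=Aa^{3/2}V^{-1/2}\le C\varepsilon^3\big/\log^{(q-1)/4}(e/\varepsilon).$$

Now (19) completes the proof. ∎

### 6.6. Proof of Theorem 2(b)

Put $\delta_0=k^{-1/q}$, and draw the pixels independently and uniformly from $[0,1]$. For constants $A,a>0$, call pixel $i$ *bad* if one of the following holds:

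1. Its window overlaps the window of a sampled pixel.
2. No $j\in S$ has $r_{ij}\le A\delta_0$.
3. Case 1 does not hold, and some $j\in S$ has both $r_{ij}\le A\delta_0$ and $|g_i-g_j|\le a\delta_0$.

Case 1 covers a fraction at most $q^2k/n$ of the pixels. In case 2, the cell of side $A\delta_0/\sqrt q$ containing $\boldsymbol p_i$ has no sampled patch. This cannot happen if that side exceeds $1$. Otherwise the expected fraction of such pixels is at most

$$\sum_Qm(Q)e^{-km(Q)}\le\frac1k\Big(\frac{2\sqrt q}{A\delta_0}\Big)^q=\Big(\frac{2\sqrt q}{A}\Big)^q .$$

Disjoint windows are independent, so case 3 has probability at most $k(2A\delta_0)^{q-1}\cdot2a\delta_0=2^qA^{q-1}a$.

Choose $A$ large, then $a$ small, and let $k\le cn$, so that each of the three bounds is at most $1/12$. Almost surely, for every $S$, each pixel outside case 1 has a unique nearest sampled patch. Fix an image with this property whose expected fraction of bad pixels, over $S$, is at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the pixels are not bad.

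Let $h\to0$. Since $1/n\le d_j\le1$, both schemes satisfy $f_i^*\to g_i$. If $i$ is not bad, they also satisfy $f_i^{(k)}\to g_j$, where $\boldsymbol p_j$ is the nearest sampled patch, and $|g_i-g_j|>a\delta_0$. There are finitely many pairs $(i,S)$, so a single small $h$ gives $|\Delta_i|\ge a\delta_0/2$ whenever $i$ is not bad. For this $h$, $\Pr[\mathcal E\ge a\delta_0/3]\ge1/2$. ∎
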